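# Uniform analysis of all central paths of a nonconvex semidefinite optimization problem with a randomly tilted objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known results on the central path of a nonlinear semidefinite optimization problem (NSDP) concern a single Karush–Kuhn–Tucker (KKT) point. They assume strict complementarity and a second-order condition, and they hold below an unspecified value of the barrier parameter. We give a global and quantitative theory that assumes neither these conditions nor nondegeneracy. Take any sufficiently smooth NSDP with a compact feasible set on which the Mangasarian–Fromovitz constraint qualification holds, and add a small random linear term to the objective. With high probability, below an explicit threshold the stationary points of the barrier problem form finitely many disjoint smooth paths. These correspond bijectively to the KKT points, and paths of barrier minimizers correspond exactly to local minimizers. The threshold does not depend on how degenerate the constraints are. It is singly exponential in the dimension, which is unavoidable. For analytic data, a predictor–corrector method follows each path from the threshold to accuracy $\varepsilon$ with a number of linear systems polynomial in the dimensions and in $\log\log(1/\varepsilon)$. The key step is a sensitivity inequality for polynomial problems that needs no constraint qualification and is independent of the coefficients.

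**Keywords:** nonlinear semidefinite optimization, central path, interior-point method, degeneracy, smoothed analysis

## 1. Introduction

Our subject is the problem

$$
\text{Minimize } f_c(x):=f(x)+c^\top x\quad\text{subject to } G(x)\in\mathbb S^m_+,\quad h(x)=0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb S^m$ and $h:\mathbb R^n\to\mathbb R^s$ are smooth, $s\le n$, and $c\in\mathbb R^n$ is called the tilt. No convexity is assumed. Interior-point methods follow stationary points of $f_c-\mu\log\det G$ on $\{h=0\}$ as $\mu\downarrow0$. Without convexity these points may merge and disappear. Even barrier minimizers may converge to a point that is not a local minimizer (Gould and Toint [10]). One would like to know below which value of $\mu$ such behavior stops, and how much work then remains.

Yamashita and Yabe [21] obtained a unique smooth central path at a KKT point satisfying nondegeneracy, strict complementarity (SC) and the second-order sufficient condition. Okuno [16], whose paper is our starting point, replaced nondegeneracy by the Mangasarian–Fromovitz constraint qualification (MFCQ), and required the second-order condition at every multiplier. He proved that the multipliers converge to an analytic center and that the Newton equation is solvable near the path. This extends work of Wright and Orban [20] on nonlinear optimization, where Vicente and Wright [19] proved fast local convergence under similar hypotheses. Basu and Mohammad-Nezhad [2] study existence and convergence of such paths for polynomial optimization.

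Regularity conditions of this kind hold generically. See Dorsch, Gómez and Shikhman [6] for perturbations of all the data, and Drusvyatskiy, Ioffe and Lewis [8] for tilts of semialgebraic problems. These results are qualitative. Moreover, a tilt cannot control the constants on which the local theory rests. Take $f=0$, $G(x)=\operatorname{diag}(x,x+\kappa,1-x)$ and any $c\in[1,2]$. For $\kappa=0$ nondegeneracy fails. For small $\kappa>0$ the SC holds only with margin $\kappa$, and the multipliers stay far from their limit until $\mu$ is of order $\kappa$.

On the complexity side, the bounds of Arahata, Okuno and Takeda [1] for NSDPs are polynomial in the inverse tolerance. For linear semidefinite optimization, Mohammad-Nezhad, Sampourmahani and Terlaky [13] obtain a doubly logarithmic bound without the SC. It requires a regularity condition on the predictor and applies below an instance-dependent threshold. For smoothed analysis in other settings, see Dunagan, Spielman and Teng [9] and Cortild and Cartis [5].

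### Contribution

Let $M$ bound the feasible set, the tilt, the derivatives of the data and the inverse modulus of the MFCQ (Assumption 1). Let the coordinates of $c$ be independent with densities at most $1/\sigma$. For $\eta\in(0,1)$ put

$$
\chi:=n\log(2nmM)+\log\Big(2+\frac1{\sigma\eta}\Big),\qquad \bar\mu:=e^{-C_0\chi}, \tag{1.2}
$$

where $C_0$ is an absolute constant. We prove that the following statements hold with probability at least $1-\eta$.

1. For $\mu<\bar\mu$, all stationary points of the barrier problem lie on finitely many disjoint smooth paths with nonsingular Newton matrices. Each KKT point is the end of exactly one path. It satisfies the SC, and the multipliers converge to its analytic center. It is a local minimizer if and only if its path consists of local minimizers of the barrier problem (Theorem 3).
2. From any sufficiently accurate stationary point with $\mu<\bar\mu$, a predictor–corrector method comes within distance $\varepsilon$ of a KKT point in $O(\sqrt m\log(1/\varepsilon))$ iterations. For analytic data, $O(m^{3/2}(\chi+n\log\log(1/\varepsilon)))$ iterations suffice. Each iteration solves $O(\log\log(1/\varepsilon))$ linear systems (Theorem 4).

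The constraints are never perturbed, and no measure of their degeneracy enters the bounds. An example in Section 4 shows that $\log(1/\bar\mu)$ must grow at least linearly in $n$.

The proof rests on Theorem 1. By symmetry of the Newton matrix, the velocity of a central path is a logarithmic derivative with respect to the tilt. Logarithmic derivatives of algebraic functions are rarely large, whatever their coefficients.

Several ideas are borrowed. The probabilistic model and the use of one coordinate at a time follow Beier and Vöcking [4]. The passage from polynomial to smooth data by local Taylor approximation is Yomdin's method [22]. The predictor and its curvature go back to Mizuno, Todd and Ye [12] and Sonnevend, Stoer and Zhao [17]. The division of a path into a few curved stretches and long straight ones comes from linear optimization [18, 14].

### Notations and terminologies

We write $\mathbb S^m$ for the symmetric $m\times m$ matrices, $\mathbb S^m_+$ for the positive semidefinite ones, and $X\bullet Y=\operatorname{tr}XY$. Vectors carry the Euclidean norm, elements of $\mathbb S^m$ the Frobenius norm, and linear and multilinear maps the induced norm. The unit vectors are $\mathbf e_j$. The derivative of $G$ at $x$ along $\xi$ is $\Delta G(x;\xi)$, and $\nabla h(x)\in\mathbb R^{n\times s}$. The feasible set of (1.1) is $\mathcal F$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

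### Organization of the paper

Section 2 collects definitions and tools. Section 3 contains the main analysis, and Section 4 discusses sharpness and open questions. Four technical proofs are placed in the appendix.

## 2. Preliminaries

### 2.1. KKT conditions and analytic center

Let $L(x,Y,z)=f_c(x)-G(x)\bullet Y+h(x)^\top z$. A *KKT triplet* satisfies $\nabla_xL=0$, $x\in\mathcal F$, $Y\succeq0$ and $G(x)Y=0$. Its first component is a *KKT point*, and $\Lambda(x)$ denotes the set of multipliers $(Y,z)$ at $x$. Under the MFCQ every local minimizer is a KKT point.

At a KKT point $x^*$, let the columns of $E$ and $F$ be orthonormal bases of the kernel and the range of $G(x^*)$. Write $X^{EE}=E^\top XE$ and $X^{FF}=F^\top XF$. The SC holds if some multiplier has $Y^{EE}\succ0$. Following [16], the *analytic center* is the maximizer of $\det Y^{EE}$ over $\Lambda(x^*)$. Under the SC and the MFCQ it is unique, because $\log\det$ is strictly concave and $Y$ determines $z$.

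### 2.2. BKKT conditions and Newton matrix

Where $G(x)\succ0$, define

$$
\varphi=\log\det G,\qquad \psi_\mu=f_c-\mu\varphi,\qquad \mathcal D_x\xi=G(x)^{-1/2}\Delta G(x;\xi)G(x)^{-1/2}.
$$

Thus $\nabla\varphi(x)=\mathcal D_x^*I$. The *barrier problem* is to minimize $\psi_\mu$ subject to $h=0$. A *barrier KKT (BKKT) pair* for $(c,\mu)$ is a zero of

$$
\Phi_\mu(x,z):=\big(\nabla\psi_\mu(x)+\nabla h(x)z,\ h(x)\big).
$$

We then call $x$ a BKKT point and $(x,\mu G(x)^{-1},z)$ a BKKT triplet. The Jacobian is the symmetric *Newton matrix*

$$
\Phi_\mu'=\begin{bmatrix}B&\nabla h\\ \nabla h^\top&0\end{bmatrix},\qquad B=H+\mu\mathcal D_x^*\mathcal D_x,\qquad H=\nabla^2_{xx}L(x,\mu G(x)^{-1},z).
$$

When $Y=\mu G(x)^{-1}$, it is what remains of the primal-dual Newton matrix of [16] after $\Delta Y$ is eliminated. If $\Phi'_\mu$ is nonsingular, then it has exactly $s$ negative eigenvalues if and only if $B$ is positive definite on $\ker\nabla h^\top$.

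Wherever $\Phi'_\mu$ is nonsingular, define the *tangent* $(p,q)$ and the *curvature* $\omega$ by

$$
\Phi_\mu'(x,z)(p,q)=(\mu\nabla\varphi(x),0),\qquad P=\mathcal D_xp,\qquad \omega=\|P-P^2\|. \tag{2.1}
$$

The linear equation is equivalent to

$$
\mu\mathcal D_x^*(I-P)=Hp+\nabla h\,q,\qquad \nabla h^\top p=0. \tag{2.2}
$$

On a smooth path of BKKT pairs, $(p,q)=\mu(\dot x,\dot z)$.

### 2.3. Semialgebraic sets

A semialgebraic set has *complexity* at most $D\ge2$ if it has a quantifier-free description by real polynomials whose degrees sum to at most $D$. Such a subset of $\mathbb R$ has at most $2D+1$ components. We use three facts.

- **(F1)** If $A\subseteq\mathbb R^{k+l}$ has complexity $D$, with $k\ge1$ and $l\le4$, then its projection to $\mathbb R^l$ has complexity $D^{O(k)}$.
- **(F2)** A set defined from sets of complexity $D$ by a first-order formula of absolutely bounded length has complexity $D^{O(1)}$.
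- **(F3)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ outside a finite set.

Facts (F1) and (F2) follow from effective quantifier elimination [3, Theorem 14.16]. For (F3) see [7].

For subsets of $\mathbb R$ there is an explicit selection. Take the leftmost component. Choose its midpoint if it is bounded, its point at distance one from the endpoint if it is a half-line, and $0$ otherwise. By (F2), this selection increases complexity only polynomially when the number of parameters is bounded.

**Lemma 1.** *Let $J\subseteq\mathbb R$, and let the graph of $g:J\to\mathbb R$ have complexity at most $D$. For every $\lambda>0$, the set of points at which $g$ is differentiable and $|g'|>\lambda|g|$ has length at most $D^{O(1)}/\lambda$.*

*Proof.* See Appendix A.1. ∎

## 3. Main analysis

### 3.1. Assumptions and outline of analysis

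**Assumption 1.** The set $\mathcal F$ is nonempty, and $M\ge1$ satisfies the following.

1. $\|x\|\le M$ on $\mathcal F$.
2. At each $x\in\mathcal F$ we have $\|\nabla h(x)z\|\ge\|z\|/M$ for all $z$. Moreover, there is $v$ with $\|v\|\le1$, $\nabla h(x)^\top v=0$ and $G(x)+\Delta G(x;v)\succeq I/M$.
3. Within distance one of the convex hull of $\mathcal F$, one of the following holds for $f,G,h$.
   - **(S)** They are $C^k$ with $k=C_1n$, and their derivatives of orders $1,\dots,k$ have norm at most $M$.
   - **(A)** Their derivatives of every order $j\ge1$ have norm at most $M^jj!$.

Such an $M$ exists whenever $\mathcal F$ is compact, the MFCQ holds on $\mathcal F$, and the data are $C^k$ or, respectively, analytic.

**Assumption 2.** The coordinates of $c$ are independent, and each has a density bounded by $1/\sigma$.

For example, $c$ may be a fixed vector plus Gaussian noise of standard deviation $\sigma$, or plus uniform noise of width $\sigma$.

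Fix $\eta$, define $\chi$ and $\bar\mu$ by (1.2), and set

$$
Q(\mu)=\mu^{-\gamma}\ \text{ in case (S)},\qquad Q(\mu)=e^{C_2\chi}\big(\log(1/\mu)\big)^{C_2n}\ \text{ in case (A)}.
$$

All constants are absolute. We first choose $\gamma\le1/100$ small, then $C_1$ and $C_2$ large, and finally $C_0$ large. Since $\chi\ge n\log(2n)$, a large $C_0$ ensures that on $(0,\bar\mu)$ the decreasing function $Q$ satisfies

$$
2nmM\le Q(\mu)\le\mu^{-\gamma},\qquad Q(\mu^2)\le Q(\mu)^2,\qquad \int_0^\mu Q\le2\mu Q(\mu). \tag{3.1}
$$

We write $a\lesssim b$, or $a=O_Q(b)$, if $\|a\|\le Q(\mu)^Cb$. The exponents $C$ will not depend on $\gamma$. Hence any fixed positive power of $\mu$ dominates these factors once $\gamma$ is small, a fact we use without further comment.

**Basic estimates.** Let $(x,Y,z)$ be a BKKT triplet with $\mu\le1$, or a KKT triplet with $\mu=0$, for a tilt $c'$ of norm at most $M+1$. Multiplying $\nabla_xL=0$ by the vector $v$ of Assumption 1 gives $\operatorname{tr}Y/M\le m\mu+\|\nabla f_{c'}(x)\|$. Thus

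$$
\|Y\|,\ \|z\|\le(2mM)^C. \tag{3.2}
$$

In particular, BKKT pairs satisfy $\|H\|\lesssim1$ and $\|G^{-1}\|,\|\mathcal D_x\|\lesssim1/\mu$. By Taylor's theorem there is $\ell\in[1,(2mM)^C]$ such that $|L(x',Y,z)-L(x,Y,z)|\le\frac\ell2\|x'-x\|^2$ for all such triplets and all $x'\in\mathcal F$. Adding these estimates for two triplets with the same tilt gives

$$
\big|(G(x)-G(x'))\bullet(Y-Y')\big|\le\ell\|x-x'\|^2. \tag{3.3}
$$

If $x$ is a KKT point for $c'$, the same estimate gives

$$
f_{c'}(x')\ge f_{c'}(x)-\tfrac\ell2\|x'-x\|^2\qquad(x'\in\mathcal F). \tag{3.4}
$$

**Goal and outline of the analysis.** The two main claims follow from three intermediate ones.

- **Claim (i).** For polynomial data, with high probability all solutions of the linearized BKKT equations obey one inequality, simultaneously for all $\mu>0$ (Theorem 1).
- **Claim (ii).** For smooth data, with high probability all Newton matrices at BKKT pairs with $\mu<\bar\mu$ are nonsingular, with controlled sensitivities (Theorem 2).
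- **Claim (iii).** Newton's method then converges quadratically in an explicit neighborhood of each such pair (Proposition 1).

### 3.2. Proof of Claim (i): an inequality independent of the coefficients

In this subsection $f,G,h$ are arbitrary polynomials of degree at most $d\ge1$, and Assumption 1 is not used. At a BKKT pair consider the equations

$$
B\xi+\nabla h\,\zeta=\alpha\nabla\varphi+\beta\mathbf e_j,\qquad\nabla h^\top\xi=0, \tag{3.5}
$$

and put $\theta:=\mu\nabla\varphi^\top\xi$. Call a tilt *$\lambda$-bad* if, for some $\mu>0$, some BKKT pair and some $j$, a solution $(\xi,\zeta,\alpha,\beta)$ of (3.5) violates

$$
\|\xi\|_\infty\le\lambda\big(|\theta|+|\alpha|+|\beta x_j|\big). \tag{3.6}
$$

**Theorem 1.** *There is $N=(2nmd)^{O(n)}$ such that, under Assumption 2, for all polynomial data of degree at most $d$ and all $\lambda>0$,*

$$
\Pr\big[\text{some }c'\text{ with }\|c'-c\|_\infty\le1/\lambda\text{ is }\lambda\text{-bad}\big]\le\frac N{\sigma\lambda}.
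$$

*Proof.* Fix indices $i,j$ and a line $c^0+t\mathbf e_i$ of tilts. A *witness* for $t$ is a tuple $(\mu,x,z,\xi,\zeta,\alpha,\beta)$ such that $(x,z)$ is a BKKT pair for $(c^0+t\mathbf e_i,\mu)$, the equations (3.5) hold, and $|\xi_i|$ exceeds the right side of (3.6). Let $J$ be the set of $t$ that have a witness. Let $A\subseteq\mathbb R^4$ consist of the corresponding points $(t,\mu,\det G(x),x_j)$.

Clear the denominator $(\det G)^2$ and express $G\succ0$ by leading principal minors. The witness conditions then have complexity $(2nmd)^{O(1)}$ in $O(n)$ variables. By (F1), $A$ has complexity $(2nmd)^{O(n)}$. Selecting one coordinate after another, we obtain functions $g_1,g_2,g_3$ on $J$, with graphs of complexity $(2nmd)^{O(n)}$, such that $(t,g_1(t),g_2(t),g_3(t))\in A$.

By (F3) there is a semialgebraic choice of witnesses with

$$
\mu(t)=g_1(t),\qquad\det G(x(t))=g_2(t),\qquad x_j(t)=g_3(t).
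$$

Its complexity plays no role. Outside a finite set we may differentiate the BKKT equations in $t$:

$$
Bx'+\nabla h\,z'=\mu'\nabla\varphi-\mathbf e_i,\qquad\nabla h^\top x'=0.
$$

Multiply the first equation by $\xi^\top$, and the first equation of (3.5) by $x'^\top$. Since $B$ is symmetric, the left sides agree. Therefore

$$
\xi_i=\theta\,\frac{g_1'}{g_1}-\alpha\,\frac{g_2'}{g_2}-\beta g_3'. \tag{3.7}
$$

As the tuple is a witness, $|g_l'|>\lambda|g_l|$ for some $l\in\{1,2,3\}$. By Lemma 1, $J$ has length at most $(2nmd)^{O(n)}/\lambda$.

Let $S_0$ be the set of $\lambda$-bad tilts. It is semialgebraic, hence measurable. Conditioning on all coordinates but $c_i$ and summing over $i,j$ gives $\Pr[c\in S_0]\le(2nmd)^{O(n)}/(\sigma\lambda)$.

Finally put $S_i=S_{i-1}+[-1/\lambda,1/\lambda]\mathbf e_i$. Each $S_i$ is described with $O(n)$ existentially quantified variables. By (F1), it meets every line in at most $N_1=(2nmd)^{O(n)}$ components. Thus $\Pr[c\in S_i\setminus S_{i-1}]\le2N_1/(\sigma\lambda)$. The event in the theorem is $\{c\in S_n\}$, so summing over $i$ completes the proof. ∎

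The order $1/\lambda$ is optimal. For $\min\{cx:x\ge0\}$ with $c>0$ the path is $x=\mu/c$, and $c$ is $\lambda$-bad when $c<1/(2\lambda)$.

### 3.3. Proof of Claim (ii): nonsingularity below the threshold

**Definition.** A tilt $c$ is *regular* if $\|c\|\le M$ and the following holds whenever $\mu<\bar\mu$ and $\|c'-c\|<\mu^{1/8}$. At every BKKT pair for $(c',\mu)$ the Newton matrix is nonsingular, and the local solution map given by the implicit function theorem satisfies

$$
\|\partial_\mu x\|\le Q(\mu),\qquad\|\partial_cx\|\le Q(\mu).
$$

**Theorem 2.** *Under Assumptions 1 and 2, the probability that $\|c\|\le M$ and $c$ is not regular is at most $\eta$.*

*Proof.* **Step 1: polynomial models.** For each $\nu=2^{-i}<2\bar\mu$ we construct $T$ triples $(\hat f,\hat G,\hat h)$ of polynomials of degree at most $d$ with the following property. For every $x\in\mathcal F$, one triple differs from $(f,G,h)$ by at most $\nu^{10}$, together with its first two derivatives, on the ball of radius $\nu$ about $x$.

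Take a maximal $r$-separated subset of $\mathcal F$, where $\nu\le r\le1/2$. It has $T\le(3M/r)^n$ points. At each of them use the Taylor polynomials of degree $d-1$ on the ball of radius $2r$.

- In case (S), take $d=k$ and $2r=\nu^{11/(k-2)}$. The error is at most $M(2r)^{k-2}\le\nu^{10}$.
- In case (A), take $r=1/(8M)$. The error is at most $d^2M^24^{2-d}$, so $d=O(\log(1/\nu))$ suffices.

With $N$ from Theorem 1, put $\lambda_\nu=\max\{2nmM,\ 2i^2TN/(\sigma\eta)\}$. Outside an event of probability $\sum_i\eta/(2i^2)\le\eta$, for all $\nu$ no tilt within $1/\lambda_\nu$ of $c$ is $\lambda_\nu$-bad for a model of level $\nu$. Assume this, and assume $\|c\|\le M$.

In the two cases, respectively,

$$
\log\lambda_\nu\le O(\chi+n\log C_1+\log i)+\frac{11n}{k-2}\log\frac1\nu,\qquad
\log\lambda_\nu=O\Big(\chi+n\log\log\frac1\nu\Big).
$$

For any given absolute $C$, the choice of $C_1,C_2,C_0$ therefore ensures $\lambda_\nu^C\le Q(\mu)$ for $\mu\in(\nu/2,\nu]$. In the rest of this proof, $\lesssim$ hides absolute powers of $\lambda_\nu$ instead of $Q(\mu)$.

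**Step 2: passage to a model.** Let $(x,z)$ be a BKKT pair for $(c',\mu)$, where $\mu\in(\nu/2,\nu]$, $\mu<\bar\mu$ and $\|c'-c\|<\mu^{1/8}$. Take a model valid near $x$. On the ball of radius $\nu$, the singular values of $\nabla\hat h$ are at least $1/(2M)$. Hence there is $\hat x$ with $\hat h(\hat x)=0$ and $\|\hat x-x\|\lesssim\mu^{10}$.

The model at $\hat x$ and the data at $x$ agree through second derivatives up to errors $\lesssim\mu^{10}$. Since $\|G^{-1}\|\lesssim1/\mu$, we have $\hat G(\hat x)\succ0$ and

$$
\|\hat G^{-1}-G^{-1}\|,\quad\|\nabla\hat\varphi-\nabla\varphi\|,\quad\|\hat\Phi_\mu'-\Phi_\mu'\|\ \lesssim\ \mu^8. \tag{3.8}
$$

Thus $(\hat x,z)$ is an exact BKKT pair of the model for a tilt within $2\mu^{1/8}\le1/\lambda_\nu$ of $c$. So (3.6) holds there with $\lambda=\lambda_\nu$.

**Step 3: elimination of $\theta$.** Take a solution of (3.5) for the model, and put $a=|\alpha|+|\beta|$. By (3.6), $\|\xi\|\lesssim a+|\theta|$. Note that $\theta=\operatorname{tr}(\mu\hat{\mathcal D}\xi)$. Multiplying (3.5) by $\mu\xi^\top$ gives

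$$
\frac{\theta^2}m\le\|\mu\hat{\mathcal D}\xi\|^2=\alpha\theta+\mu\beta\xi_j-\mu\xi^\top\hat H\xi\le a|\theta|+\frac{a^2+\theta^2}{4m}.
$$

The last step holds because the two terms containing $\mu$ are $\lesssim\mu(a^2+\theta^2)$. Hence $3\theta^2\le4ma|\theta|+a^2$, which forces $|\theta|\le2ma$. It follows that

$$
\|\xi\|\lesssim|\alpha|+|\beta|. \tag{3.9}
$$

Taking $\alpha=\beta=0$ and using the rank of $\nabla\hat h$ shows that $\hat\Phi'_\mu$ is nonsingular.

**Step 4: return to the data.** Consider the model system with a general right side of norm one. Subtracting from $\xi$ a vector of norm $\lesssim1$ makes the second block of the right side zero. Since $\|\hat B\|\lesssim1/\mu$, linearity and (3.9) give $\|\xi\|\lesssim\mu^{-1}$, and then $\|\zeta\|\lesssim\mu^{-2}$. Thus $\|(\hat\Phi_\mu')^{-1}\|\lesssim\mu^{-2}$.

By (3.8), $\Phi'_\mu$ is nonsingular, and the two inverses differ by $\lesssim\mu^4$. The vectors $\partial_\mu x$ and $\partial_{c_j}x$ solve (3.5) for the original data with $(\alpha,\beta)=(1,0)$ and $(0,-1)$. As $\|\nabla\varphi\|\lesssim1/\mu$, estimates (3.8) and (3.9) show that $\|\partial_\mu x\|$ and $\|\partial_cx\|$ are at most $\lambda_\nu^C\le Q(\mu)$. ∎

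For polynomial data of degree $d$, no approximation and no union over $\nu$ is needed. One may then take $Q$ constant, with $\log Q=O(\chi+n\log d)$, and the threshold $Q^{-1/\gamma}$. The paths below are then uniformly Lipschitz in $x$.

### 3.4. Proof of Claim (iii): a neighborhood for Newton's method

Let $(\bar x,\bar z)$ be a BKKT pair for $(c,\mu)$. We measure distances from it in the norm

$$
\|(\xi,\zeta)\|_\mu:=\mu^{-1/2}\|\xi\|+\|\mathcal D_{\bar x}\xi\|+\|\zeta\|.
$$

Bars indicate quantities evaluated at $(\bar x,\bar z)$.

**Proposition 1.** *Suppose that Assumption 1 holds, $c$ is regular and $\mu<\bar\mu$. Let $\varrho:=\|(x-\bar x,z-\bar z)\|_\mu\le\mu^{1/10}$. Then $G(x)\succ0$, the matrix $\Phi'_\mu(x,z)$ is nonsingular, and the following hold.*

1. *One Newton step for $\Phi_\mu$ from $(x,z)$ ends at distance $\lesssim\varrho^2$ from $(\bar x,\bar z)$. In particular, this ball contains no other BKKT pair for $(c,\mu)$.*
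2. *$\|\nabla\psi_\mu(x)+\nabla h(x)z\|\lesssim\varrho$.*
3. *$\|(p,q)\|_\mu\lesssim1$, $\ \|(p-\bar p,q-\bar q)\|_\mu\lesssim\varrho$, and $|\omega-\bar\omega|\lesssim\varrho$.*

*Proof.* See Appendix A.2. ∎

### 3.5. Main claim I: central paths correspond bijectively to KKT points

**Theorem 3.** *Suppose that Assumption 1 holds and $c$ is regular. There are finitely many smooth paths $(x_a(\mu),Y_a(\mu),z_a(\mu))$, $0<\mu<\bar\mu$, with the following properties.*

1. *For each $\mu$ they are distinct and are all the BKKT triplets. Their Newton matrices are nonsingular.*
2. *Each $x_a(\mu)$ converges to a KKT point $x_a^*$, and $\|x_a(\mu)-x_a^*\|\le2\mu Q(\mu)$.*
3. *The SC holds at $x_a^*$, and $(Y_a(\mu),z_a(\mu))$ converges to the analytic center.*
4. *The map $a\mapsto x_a^*$ is a bijection onto the set of KKT points.*
5. *The point $x_a^*$ is a local minimizer of (1.1) if and only if $x_a(\mu)$ is a local minimizer of the barrier problem for one, equivalently every, $\mu<\bar\mu$.*

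*Proof.* **Items 1 and 2.** Project the set of BKKT pairs with $\mu<\bar\mu$ to $\mu$. This map is a local homeomorphism by regularity. It is proper, since $\mathcal F$ is compact and (3.2) bounds $z$ and $\mu G^{-1}$. It is therefore a finite covering of an interval, which proves item 1. Integrating $\|\dot x_a\|\le Q$ and using (3.1) and (3.2) proves item 2.

The same argument applies to the projection to the tilt, for fixed $\mu$. Thus the BKKT points for tilts in the ball $\|c'-c\|<\mu^{1/8}$ form smooth sheets $x_a(c',\mu)$. They are $Q(\mu)$-Lipschitz in $c'$ and satisfy $x_a(c,\mu)=x_a(\mu)$.

In the rest of the proof we let $\mu\downarrow0$, and constants in $O(\cdot)$ may depend on the problem.

**Item 3.** Drop the index $a$. Write $G=G(x(\mu))$, $G_*=G(x^*)$ and $\delta=\|x(\mu)-x^*\|+\mu=o(\sqrt\mu)$. We may assume that $G_*$ is singular, since otherwise the multiplier is unique and the claim is immediate.

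From $G_*Y=\mu I-(G-G_*)Y=O(\delta)$ we get $Y=EY^{EE}E^\top+O(\delta)$. Hence $(Y^{EE},z)$ solves the consistent linear system $\nabla_xL(x^*,EZE^\top,\zeta)=0$ in $(Z,\zeta)$ up to $O(\delta)$. So an exact solution lies within $O(\delta)$ of it. On the other hand,

$$
Y^{EE}=\mu(G^{-1})^{EE}\succeq\mu(G^{EE})^{-1}, \tag{3.10}
$$

and $G^{EE}=O(\delta)$. The least eigenvalue of $Y^{EE}$ is thus at least a constant times $\mu/\delta$, which dominates $\delta$. The exact solution has $Z\succ0$ for small $\mu$, and the SC follows.

For $(Y',z')\in\Lambda(x^*)$, inequality (3.3) gives

$$
\mu^{-1}G^{EE}\bullet Y'^{EE}+\operatorname{tr}(G^{-1}G_*)=m+o(1).
$$

Here $\operatorname{tr}(G^{-1}G_*)\ge\operatorname{tr}((G^{FF})^{-1}G_*^{FF})\to\operatorname{rank}G_*$. By (3.10),

$$
\operatorname{tr}\big((Y^{EE})^{-1}Y'^{EE}\big)\le m-\operatorname{rank}G_*+o(1).
$$

The arithmetic–geometric mean inequality yields $\det Y'^{EE}\le(1+o(1))\det Y^{EE}$. So every accumulation point of the bounded path $(Y,z)$ is the analytic center. This last argument is classical in the linear case; compare [11].

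**Item 4, injectivity.** Suppose two paths have the same end. Their triplets at $\mu$ satisfy $\|x-x'\|\lesssim\mu$. Put $W=G(x)^{-1/2}G(x')G(x)^{-1/2}$. Inequality (3.3) becomes $\operatorname{tr}(W+W^{-1}-2I)\lesssim\mu$, so $\|W-I\|\lesssim\sqrt\mu$. Consequently $\|Y-Y'\|\lesssim\sqrt\mu$, and the equations $\nabla_xL=0$ give $\|z-z'\|\lesssim\sqrt\mu$. Also $\mathcal D_x(x'-x)=W-I+O_Q(\mu)$. Thus $\|(x'-x,z'-z)\|_\mu\lesssim\sqrt\mu$, and the two pairs coincide by Proposition 1.

**Item 4, surjectivity.** We prove a stronger statement, valid for all small $\mu$:

$$
\begin{gathered}
\text{if }x'\text{ is a KKT point for }c'\text{ and }\|c'-c\|\le\tfrac12\mu^{1/8},\\
\text{then }\|x'-x_b(c',\mu)\|\le\mu^{1/3}\text{ for some }b.
\end{gathered} \tag{3.11}
$$

Let $x''$ minimize $f_{c'}-\mu\varphi+\ell\|\cdot-x'\|^2$ over the points of $\mathcal F$ with $G\succ0$. By Assumption 1, $\mathcal F$ contains a point $x'+\mu v+O(\mu^2)$ at which $G\succeq\mu I/(2M)$. So the minimum is at most $f_{c'}(x')+O(\mu\log(1/\mu))$. By (3.4), it is at least $f_{c'}(x')+\frac\ell2\|x''-x'\|^2-O(\mu)$. Hence $\|x''-x'\|=O(\mu^{2/5})$, uniformly in $x'$ and $c'$.

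The point $x''$ is a BKKT point for the tilt $c''=c'+2\ell(x''-x')$. It therefore equals some $x_b(c'',\mu)$, and the Lipschitz bound gives (3.11). Taking $c'=c$ and $\mu\downarrow0$ proves surjectivity.

**Item 5.** The inertia of the Newton matrix is constant on each path and each sheet. Hence, if one point of a path is a local minimizer of the barrier problem, then $B$ is positive definite on $\ker\nabla h^\top$ along that whole path and its sheets.

Let $x_a^*$ be a local minimizer. It is strict, because there are only finitely many KKT points. A strict local minimizer satisfying the MFCQ is a limit of local minimizers of barrier problems. This is classical; the proof of [16, Proposition 2] uses only these two properties. By item 4, those minimizers eventually lie on path $a$.

Conversely, let path $a$ consist of local minimizers. On its sheets,

$$
\partial_cx=-Z(Z^\top BZ)^{-1}Z^\top\preceq0, \tag{3.12}
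$$

where the columns of $Z$ form a basis of $\ker\nabla h^\top$. Suppose that $x^*=x_a^*$ is not a local minimizer. For small $\kappa>0$, let $x'$ minimize

$$
f_c(x)+2\ell\max\{0,\|x-x^*\|-\kappa\}^2
$$

over $\mathcal F$. The minimum is below $f_c(x^*)$, so (3.4) shows that $r:=\|x'-x^*\|$ lies in $(0,2\kappa)$. The point $x'$ is a KKT point for $c'=c+\rho(x'-x^*)$ with some $\rho\in[0,4\ell]$.

Apply (3.11) with $\mu=r^6$ to get $\|x'-x_b(c',\mu)\|\le r^2$. The Lipschitz bound and item 2 give $\|x_b^*-x^*\|=O(r^{1-6\gamma})$, so $b=a$ for small $\kappa$. Therefore

$$
x_a(c',\mu)-x_a(c,\mu)=x'-x^*+O(r^2),
$$

and this vector has positive inner product with $x'-x^*$. Integrating (3.12) from $c$ to $c'$ shows that the same inner product is nonpositive, a contradiction. ∎

### 3.6. Main claim II: iteration complexity of path following

We first show that a path is nearly straight unless $\mu$ is comparable to an eigenvalue of $G$ at its end.

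**Proposition 2.** *On each path of Theorem 3, $\omega\le2m$. If $1\le\Gamma\le1/\mu$ and $G(x_a^*)$ has no eigenvalue in $(\mu/\Gamma,\Gamma\mu)$, then $\omega\lesssim\Gamma^{-1/4}$.*

*Proof.* See Appendix A.3. ∎

The neighborhood in Proposition 1 is too narrow for a useful predictor step. We bridge the gap by centering in a convex model.

**Algorithm 1.** Given $(x,z,\mu)$, repeat the following steps while $\mu>\varepsilon^2$.

1. *Predictor.* Compute $p$ and $\omega$ from (2.1). Set
$$
\tau=\max\Big\{\sqrt\mu,\ \frac{4\sqrt\omega}{1+4\sqrt\omega}\Big\},\qquad\mu_+=\tau\mu,\qquad u_0=-(1-\tau)p.
$$
2. *Centering.* Starting at $u_0$, take $\lceil\log_2\log(1/\mu)\rceil$ Newton steps on the subspace $\ker\nabla h(x)^\top$ for the convex function
$$
\Theta(u)=\frac{\nabla f_c(x)^\top u+\frac12\|u\|^2}{\mu_+}-\log\det\big(G(x)+\Delta G(x;u)\big).
$$
Call the result $u$. Put $x_+=x+u$, and let $z_+$ minimize $\|\nabla\psi_{\mu_+}(x_+)+\nabla h(x_+)z_+\|$.
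3. *Corrector.* Take four Newton steps for $\Phi_{\mu_+}$ from $(x_+,z_+)$. Replace $(x,z)$ by the result and $\mu$ by $\mu_+$.

Say that $(x,z,\mu)$ is *accurate* for path $a$ if $\mu<\bar\mu$ and $\|(x-x_a(\mu),z-z_a(\mu))\|_\mu\le\mu^2$.

**Proposition 3.** *In the setting of Theorem 3, an iteration started at an accurate triple is well defined. It returns a triple that is accurate for the same path.*

*Proof.* See Appendix A.4. ∎

**Theorem 4.** *Suppose that Assumption 1 holds, $c$ is regular and $0<\varepsilon<1/16$. Start Algorithm 1 at an accurate triple. In particular, one may use any triple with*

$$
\mu<\bar\mu,\qquad G(x)\succ0,\qquad h(x)=0,\qquad\|\nabla\psi_\mu(x)+\nabla h(x)z\|\le\mu^4. \tag{3.13}
$$

*Then the algorithm returns a point within distance $\varepsilon$ of a KKT point $x^*$. The number of iterations is $O(\sqrt m\log(1/\varepsilon))$. In case (A) it is also*

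$$
O\big(m^{3/2}(\chi+n\log\log(1/\varepsilon))\big).
$$

*Each iteration solves $O(\log\log(1/\varepsilon))$ linear systems. The point $x^*$ is a local minimizer if and only if the Newton matrix at the starting point has exactly $s$ negative eigenvalues.*

*Proof.* Under (3.13), $x=x_a(c',\mu)$ for some $a$ and some $c'$ with $\|c'-c\|\le\mu^4$. Hence $\|(x-x_a(\mu),0)\|_\mu\lesssim\mu^3$. Proposition 1(2) at $(x,z_a(\mu))$, together with (3.13), gives $\|z-z_a(\mu)\|\lesssim\mu^3$. So the triple is accurate.

By Proposition 3, all iterates are accurate for one path $a$. At termination,

$$
\|x-x_a^*\|\le\mu^{5/2}+2\mu^{1-\gamma}\le\sqrt\mu\le\varepsilon.
$$

The inertia of the Newton matrix is constant on the ball of Proposition 1, so the last assertion follows from Theorem 3(5).

Put $t=\log(1/\mu)$. An iteration increases $t$ by $\log(1/\tau)$. By Propositions 1 and 2, the computed curvature is at most $3m$. Thus

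$$
\log(1/\tau)\ge\frac1{8\sqrt m}, \tag{3.14}
$$

which proves the first iteration bound.

For the second bound, let $\Delta(t)$ be the distance from $t$ to the set consisting of $0$ and the negative logarithms of the positive eigenvalues of $G(x_a^*)$. This set has at most $m+1$ elements, and $\Delta(t)\le t$. Propositions 1 and 2, with $\Gamma=e^{\Delta(t)}$, give $\tau\lesssim e^{-\Delta(t)/8}$. Hence there is $\Delta_0=O(\log Q(\varepsilon^2))$, with $\Delta_0\ge1$, such that

$$
\log(1/\tau)\ge\Delta(t)/16\quad\text{whenever }\Delta(t)\ge\Delta_0. \tag{3.15}
$$

The set $\{\Delta<\Delta_0\}$ is covered by $m+1$ intervals of length $2\Delta_0$. By (3.14), it contains $O(m^{3/2}\Delta_0)$ iterates.

For each $j\ge0$, the set $\{2^j\Delta_0\le\Delta<2^{j+1}\Delta_0\}$ is covered by $2(m+1)$ intervals of length $2^j\Delta_0$. By (3.15), it contains $O(m)$ iterates. Since $\Delta(t)\le2\log(1/\varepsilon)$ before termination, only $O(\log\log(1/\varepsilon))$ values of $j$ occur. In case (A) we have $\Delta_0=O(\chi+n\log\log(1/\varepsilon))$, and the bound follows. ∎

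## 4. Concluding remarks and future work

After a random tilt, all central paths of a smooth NSDP satisfying the MFCQ are regular below an explicit threshold. From there on, local optimality can be read from one Newton matrix, and the remaining work is bounded independently of any degeneracy of the constraints.

The threshold has to be exponentially small, even for quadratic problems on a box. Let $n\ge4$, and consider

$$
f(y,u)=-\|y\|^2-u^2-u\sum_{j=1}^{n-1}2^{-j}y_j,\qquad y\in[-1,1]^{n-1},\quad u\in[0,1],
$$

with $G$ the diagonal matrix of the $2n$ slacks. Assumption 1 holds with $M=O(\sqrt n)$. For **every** $c\in[-\frac12,\frac12]^n$ there is $v\in\{\pm1\}^{n-1}$ with

$$
\kappa:=c_n-\sum_j2^{-j}v_j\in(0,2^{2-n}],
$$

and $(v,0)$ is a strict local minimizer.

Consider a BKKT point in the region $\|y-v\|_\infty\le\frac14$, $u\le\frac12$. The equation for $y_j$ gives $\mu/(1-|y_j|)\ge|2y_j+2^{-j}u-c_j|\ge\frac34$. Hence $\|y-v\|_\infty\le2\mu$, and the equation for $u$ gives

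$$
2u+\mu/u\le\kappa+4\mu.
$$

These bounds keep a continuous path of BKKT points ending at $(v,0)$ inside the region for as long as $\mu\le\kappa^2$. At $\mu=\kappa^2$ the last inequality would give $2\sqrt2\,\kappa\le2\kappa$. So no such path extends to $\mu=\kappa^2\le4^{2-n}$. Any valid threshold thus has $\log(1/\bar\mu)=\Omega(n)$, whereas (1.2) gives $O(n\log n)$ for this problem when $\sigma$ and $\eta$ are constant.

Two questions remain. First, we have not bounded the cost of reaching $\bar\mu$. Above the threshold paths can end, and a globalization strategy is needed. Second, our approximation argument uses $C_1n$ derivatives, whereas the pointwise theorem of [16] uses two. We do not know whether a number of derivatives independent of $n$ suffices for a uniform threshold.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 1

Points with $g=0$ and $g'\ne0$ are isolated zeros, so there are finitely many of them. By (F2), the rest of the set is a union of $D^{O(1)}$ points and open intervals on which $g$ and $g'$ have constant signs. It suffices to show that any bounded interval $I$ inside one of these has length at most $24D^5/\lambda$.

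The graph of $g$ has empty interior. It therefore lies in the zero set of the product $R(t,y)=\sum_jr_j(t)y^j$ of the nonconstant polynomials in its description, and $\deg R\le D$. The nonzero $r_j$ have at most $D^2$ complex roots in total.

Remove the real parts of these roots from $I$, and let $I'$ be the middle third of a longest remaining interval. Its length $a$ is at least $|I|/(6D^2)$, and its distance from every root is at least $a$. Fix $t_0\in I'$. For $t\in I'$ and each nonzero $r_j$, factorization gives

$$
2^{-D}\le|r_j(t)/r_j(t_0)|\le2^D.
$$

The nonzero terms $r_j(t)g(t)^j$ sum to zero, so the two largest moduli are within a factor $D$ of each other. Hence, for some $j>l$,

$$
\Big|(j-l)\log|g(t)|-\log|r_l(t_0)/r_j(t_0)|\Big|\le\log D+2D\log2\le2D.
$$

The image of $I'$ under $\log|g|$ is thus covered by at most $D^2$ intervals of length $4D$. By the mean value theorem, this image is an interval of length at least $\lambda a$. So $\lambda a\le4D^3$, as required. ∎

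### A.2. Proof of Proposition 1

Write $\mathcal D=\mathcal D_{\bar x}$. On the range of $\Phi_\mu$ use the norm

$$
|(r,r')|_\mu:=\min\{\|b\|+\|S\|:r=\sqrt\mu\,b+\mu\mathcal D^*S\}+\|r'\|/\mu.
$$

Since $\|\mathcal D\|\lesssim1/\mu$, we have $\|r\|\lesssim|(r,0)|_\mu$. Norms of derivatives of $\Phi_\mu$ and of their inverses refer to $\|\cdot\|_\mu$ and $|\cdot|_\mu$.

**The inverse at the center.** For a unit vector $b_0$, let $\bar\Phi_\mu'(u,v)=(b_0,0)$. Then $u=-\partial_cx\,b_0$, so $\|u\|\lesssim1$. Multiplying the first equation by $u^\top$ gives $\|\mathcal Du\|\lesssim\mu^{-1/2}$. That equation then gives $\|v\|\lesssim\mu^{-1/2}$.

Now let $\bar\Phi'_\mu(\xi,\zeta)=(\sqrt\mu\,b+\mu\mathcal D^*S,\ \mu b')$, where $b,S,b'$ have norm at most one. By symmetry,

$$
|b_0^\top\xi|=\big|\sqrt\mu\,u^\top b+\mu\,\mathcal Du\bullet S+\mu v^\top b'\big|\lesssim\sqrt\mu.
$$

Thus $\|\xi\|\lesssim\sqrt\mu$. The first equation gives $\|\zeta\|\lesssim1+\|\mathcal D\xi\|$. Multiplying it by $\xi^\top/\mu$ gives $\|\mathcal D\xi\|^2\lesssim1+\|\mathcal D\xi\|+\|\zeta\|$. Therefore $\|(\bar\Phi_\mu')^{-1}\|\lesssim1$.

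**Second derivatives.** Put $W(x)=\bar G^{-1/2}G(x)\bar G^{-1/2}$. On the ball, in Euclidean operator norms,

$$
W=I+O_Q(\varrho),\qquad W'=\mathcal D+O_Q(\varrho\mu^{-1/2}),\qquad W'',W'''=O_Q(1/\mu). \tag{A.1}
$$

In particular $G(x)\succ0$. A direction with $\|(\xi,\zeta)\|_\mu\le1$ has $\|\xi\|\le\sqrt\mu$. So the first two derivatives of $W$ and $W^{-1}$ along such directions are $O_Q(1)$.

Apply the product rule to $\mu\nabla\varphi=\mu(W')^*W^{-1}$. Its first two derivatives along such directions have the form

$$
\mu\mathcal D^*O_Q(1)+O_Q(\sqrt\mu). \tag{A.2}
$$

The corresponding second derivatives of $\nabla f_c+\nabla h\,z$ are $O_Q(\sqrt\mu)$, and those of $h$ are $O_Q(\mu)$. Hence $\|\Phi''_\mu\|\lesssim1$ on the ball.

**Conclusion.** A Neumann series gives $\|(\Phi'_\mu)^{-1}\|\lesssim1$ on the ball, and Taylor's formula gives item 1. Item 2 follows from (A.2) and the bounds on the derivatives of $f$ and $h$.

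The right side of (2.1) has norm at most $\sqrt m$ at the center. Both it and the Newton matrix change by $O_Q(\varrho)$, which proves the first two bounds of item 3. Finally, $P$ is orthogonally similar to $W^{-1/2}W'[p]W^{-1/2}$. By (A.1), this matrix equals $\bar P+O_Q(\varrho)$, and the bound on $\omega$ follows. ∎

### A.3. Proof of Proposition 2

Write $x=x_a(\mu)$, $x^*=x_a^*$, $G=G(x)$ and $U=G^{-1/2}G(x^*)G^{-1/2}$. We have $\|p\|,\|x-x^*\|\lesssim\mu$. By Proposition 1, $\|P\|,\|q\|\lesssim1$.

Multiplying (2.2) by $p^\top/\mu$ gives $P\bullet(I-P)=O_Q(\mu)$. Thus $\|P-I/2\|^2\le m/4+1$. Since $P-P^2=I/4-(P-I/2)^2$, we obtain $\omega\le2m$.

Taylor expansion at $x$ gives $\mathcal D_x(x-x^*)=I-U+O_Q(\mu)$ and $\nabla h^\top(x-x^*)=O_Q(\mu^2)$. Multiplying (2.2) by $(x-x^*)^\top/\mu$ therefore gives $(I-U)\bullet(I-P)=O_Q(\mu)$. Consequently $\|I-P\|^2=U\bullet(I-P)+O_Q(\mu)$, and so

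$$
\|I-P\|^2\le\|U\|^2+O_Q(\mu). \tag{A.3}
$$

We may assume that $\Gamma$ exceeds a sufficiently high absolute power of $Q(\mu)$, since otherwise the second claim follows from the first. Let $b$ be the number of eigenvalues of $G(x^*)$ that are at least $\Gamma\mu$. As $\|G-G(x^*)\|\lesssim\mu$, the matrix $G$ has $b$ eigenvalues of at least $\Gamma\mu/2$.

For symmetric $S$ with $\|S\|\lesssim\mu$,

$$
(G^{-1/2}SG^{-1/2})^2\preceq\|S\|^2\|G^{-1}\|\,G^{-1}\preceq Q(\mu)^C\mu G^{-1}.
$$

Apply this to $S=\Delta G(x;p)$ and to $S=G-G(x^*)$. By the min–max principle, each of $P$ and $I-U$ has $b$ eigenvalues of modulus $\lesssim\Gamma^{-1/2}$. By the same principle, the $m-b$ smallest eigenvalues of $U$ lie in $[0,\|G^{-1}\|\mu/\Gamma]$. Hence $\|U\|^2\le b+O_Q(\Gamma^{-1/2})$.

The $b$ small eigenvalues of $P$ contribute $b+O_Q(\Gamma^{-1/2})$ to the left side of (A.3). Since $\mu\le1/\Gamma$, every other eigenvalue of $P$ is $1+O_Q(\Gamma^{-1/4})$. Thus $\omega\lesssim\Gamma^{-1/4}$. ∎

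### A.4. Proof of Proposition 3

We have $\mu^{3/2}\le\mu_+<\mu$. By (3.1), powers of $Q(\mu_+)$ are also covered by $\lesssim$.

Put $G_u=G(x)+\Delta G(x;u)$. The function $\Theta$ is self-concordant, with local norm

$$
\|v\|_u^2=\|v\|^2/\mu_++\|G_u^{-1/2}\Delta G(x;v)G_u^{-1/2}\|^2.
$$

Let $\delta(u)$ be its Newton decrement, that is, the dual local norm of its gradient on $\ker\nabla h(x)^\top$. We use the following standard facts [15, Chapter 2]. If $\delta(u)\le1/8$, then the Newton iterate stays in the domain and has decrement at most $2\delta(u)^2$. Moreover, the minimizer lies within $2\delta(u)$ of $u$ in $\|\cdot\|_u$, and the local norms at these two points agree within a factor of two.

For any $Y,\zeta$ and $v\in\ker\nabla h(x)^\top$,

$$
\nabla\Theta(u)^\top v=(Y/\mu_+-G_u^{-1})\bullet\Delta G(x;v)+(\nabla_xL(x,Y,\zeta)+u)^\top v/\mu_+.
$$

Therefore

$$
\delta(u)\le\big\|G_u^{1/2}YG_u^{1/2}/\mu_+-I\big\|+\mu^{-3/4}\big\|\nabla_xL(x,Y,\zeta)+u\big\|. \tag{A.4}
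$$

**The predicted point.** The commuting matrices $X=I-(1-\tau)P$ and $V=\tau I+(1-\tau)P$ satisfy

$$
X+V=(1+\tau)I,\qquad XV=\tau I+(1-\tau)^2(P-P^2).
$$

The choice of $\tau$ gives $(1-\tau)^2\omega\le\tau^2/16$. Thus $\|XV/\tau-I\|\le1/16$, and both $X$ and $V$ are positive definite. In particular $G_{u_0}=G(x)^{1/2}XG(x)^{1/2}\succ0$.

In (A.4) take $Y=\mu G(x)^{-1/2}VG(x)^{-1/2}$ and $\zeta=z-(1-\tau)q$. The first term equals $\|XV/\tau-I\|$. By (2.2),

$$
\nabla_xL(x,Y,\zeta)=\nabla\psi_\mu(x)+\nabla h(x)z+(1-\tau)Hp.
$$

By accuracy and Proposition 1, this vector and $u_0$ are $O_Q(\mu)$. Hence $\delta(u_0)\le1/16+O_Q(\mu^{1/4})\le1/8$. The centering steps are therefore well defined, and they end with $\delta(u)\le\mu$.

**Comparison with the path.** Let $(\bar x,\bar Y,\bar z)$ be the triplet of the path at $\mu_+$. Let $\bar u$ be the orthogonal projection of $\bar x-x$ onto $\ker\nabla h(x)^\top$. We have $\|\bar x-x\|\lesssim\mu$ and $h(x)=O_Q(\mu^2)$. Consequently

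$$
\bar u=\bar x-x+O_Q(\mu^2),\qquad G_{\bar u}=G(\bar x)+O_Q(\mu^2).
$$

Since $\|G(\bar x)^{-1}\|\lesssim\mu^{-3/2}$, the matrices $G_{\bar u}$ and $G(\bar x)$ agree within factors $1\pm O_Q(\sqrt\mu)$ in the semidefinite order. Also $\nabla_xL(x,\bar Y,\bar z)=O_Q(\mu)$. So (A.4) gives $\delta(\bar u)\lesssim\mu^{1/4}$. Comparing $u$ and $\bar u$ with the minimizer of $\Theta$ yields $\|u-\bar u\|_{\bar u}\lesssim\mu^{1/4}$.

Furthermore, $\Delta G(\bar x;v)-\Delta G(x;v)=O_Q(\mu\|v\|)$ and $\mu\le\sqrt{\mu_+}$. Thus $\|(v,0)\|_{\mu_+}\lesssim\|v\|_{\bar u}$ for every $v$, and

$$
\|(x_+-\bar x,0)\|_{\mu_+}\lesssim\mu^{1/4}+\mu^2/\mu_+\lesssim\mu^{1/4}.
$$

Proposition 1(2) at $(x_+,\bar z)$ and the definition of $z_+$ give $\|z_+-\bar z\|\lesssim\mu^{1/4}$.

**The corrector.** Since $\mu^{1/4}\le\mu_+^{1/6}$, the pair $(x_+,z_+)$ lies within $\mu_+^{1/7}$ of $(\bar x,\bar z)$ in $\|\cdot\|_{\mu_+}$. By Proposition 1(1), four Newton steps reduce this distance to $O_Q(\mu_+^{16/7})$, which is at most $\mu_+^2$. ∎
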